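# Mean Input Redundancy for Parameterized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized quantum circuit (PQC) has to encode its input several times, and Gil Vidal and Theis showed that for many simple functions no fixed number of copies gives an exact representation. We let the circuit's own measurements decide when it stops, and ask how many copies it needs on average.

With this change, every continuous function can be represented exactly, up to scale. For arcsine encoding we determine the least mean redundancy of every such function at every point, up to constants: it is a sum, over all scales, of the local deviation of the function from affine functions. One qubit attains this bound. Attaining it at all points simultaneously costs an iterated logarithm, which cannot be avoided unless the decision to encode is kept in superposition. For linear encoding with arbitrary weights, the sharp condition is that the modulus of continuity satisfies Dini's condition.

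**Keywords:** parameterized quantum circuits, input redundancy, quantum signal processing, stopping times; lower bounds.

## 1. Introduction

A parameterized quantum circuit receives a real input $x$ through gates $e^{-i\varphi(ax+b)H}$ and returns an expectation value [19]. The function $\varphi$ is the *activation function*, and $a,b$ are the *weights*. Gil Vidal and Theis [8] call the number of these gates the *input redundancy*. They bound it from below for linear encoding ($\varphi=\mathrm{id}$) and arcsine encoding ($\varphi=\arcsin$) by the logarithm of a rank of the target function near a point. Often no finite redundancy suffices: linear encoding cannot represent $x$, and arcsine encoding cannot represent $\sin x$, on any interval.

Later work has described the available frequencies [23, 25], proved universality and approximation rates [9, 26], and bounded the depth and other resources needed for approximation [17, 24]. In these works the number of encoding gates is fixed before the circuit runs.

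### 1.1. The question studied in this paper

The model of [8] permits operations that depend on earlier measurement results. Suppose that these results also decide whether another copy of the input is requested. The redundancy is then a random variable, and its mean $\bar n(x)$ depends on the input. We ask:

*Which property of a function $h$ near $x$ determines the mean redundancy needed to represent $h$ exactly?*

Random running times have been studied in neighboring settings. Martyn and Rall [18] draw a quantum signal processing circuit at random, and roughly halve the mean cost of approximating analytic functions. Their running time has the same distribution for every input.

A *Bernoulli factory* [16] uses classical coins of unknown bias $p$ to simulate a coin of bias $h(p)$. There, exponential tails of the running time correspond to analyticity, a bounded mean forces a Lipschitz condition [20], and polynomial tails correspond to Hölder classes [11]. Dale, Jennings and Rudolph [5] determine what can be simulated from copies of a quantum state. Our circuits are stronger than these factories, because they can apply the encoding gate coherently many times and can vary its weights. We know of no earlier determination of the mean cost in this setting.

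### 1.2. Example

One arcsine gate and one measurement produce a random sign of mean $x$. Draw $j\ge0$ with probability $1/((2j+1)!\sinh 1)$, and output $(-1)^j$ times the product of $2j+1$ such signs. The expectation is exactly $\sin x/\sinh 1$, and the mean redundancy is $\coth 1\approx1.31$.

The function $|x-\frac12|$ is harder. We will see that with arcsine encoding, a running time whose distribution is independent of $x$ must have infinite mean. The optimal circuit uses its measurements to find out how close $x$ is to the corner. Its mean redundancy has order $\log(1/|x-\frac12|)$ near the corner.

### 1.3. Our results

Outputs lie in $[-1,1]$, and targets are continuous functions $h\colon[0,1]\to[-\frac12,\frac12]$.

For linear encoding with unrestricted weights, the mean redundancy needed for the functions with modulus of continuity $\omega$ is $\int_0^1\omega(t)\,dt/t$, up to additive and multiplicative constants (Theorem 6).

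For arcsine encoding we obtain an answer for each individual function. Let $\operatorname{osc}_h(x,t)$ be the uniform distance of $h$ from the affine functions on the $t$-neighborhood of $x$, and put
$$D_h(x)=\int_0^1\operatorname{osc}_h(x,t)\,\frac{dt}{t^2}.$$

- Every circuit representing $h$ has $\bar n(x)\ge c\,D_h(x)$ at every $x$ (Theorem 8).
- For any given $x_0$, a one-qubit circuit represents $h$ on all of $[0,1]$ with $\bar n(x_0)\le C(1+D_h(x_0))$. At all other points it satisfies the same bound with an iterated logarithm in the integrand (Theorem 11).
- No smaller power of the iterated logarithm suffices. In particular, there is a $C^1$ function with bounded $D_h$ for which every circuit has infinite mean redundancy at some input (Theorem 14).
- With coherently controlled gates, counted as in [3], the cost $C(1+D_h(x))$ is attained at all points at once, with arbitrarily small error (Theorem 15).

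The first three statements hold equally for linear encoding with bounded weights. Corollary 12 treats approximate representation, a problem raised in [8], for the mean redundancy.

Several ingredients are borrowed. Choosing the accuracy level at random goes back to [16]; see also [22]. The numbers $\operatorname{osc}_h(x,t)/t$ are those of Dorronsoro [6] and Jones [15]. Our lower bound is a second-order version of the hybrid argument [4]. An iterated logarithm is familiar from sequential testing [7]. Theorem 15 uses the algorithm of Belovs and Yolcu [3] and a factorization in the style of Arazy, Barton and Friedman [2].

### 1.4. Paper organization

Section 2 sets up the model and two estimates. Sections 3 and 4 treat linear and arcsine encoding, and Section 5 the iterated logarithm. Section 6 lists what remains open.

## 2. Background

Throughout, $X=[0,1]$, and $c,C$ denote positive constants that may change from line to line. We omit the factor $2\pi$ used in [8].

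We use Jackson's theorem in the following form. A $2\pi$-periodic function $f$ with modulus of continuity $\omega$ is within $C\omega(1/d)$ of a trigonometric polynomial of degree at most $d$. If $f\in C^2$, it is within $C\|f''\|_\infty/d^2$ of one.

### 2.1. Stopping PQCs

An *encoding gate* is a unitary $e^{-i\eta(x)H}$, where $\eta(x)=\varphi(ax+b)$ and $H$ has eigenvalues $\pm\frac12$.

**Definition 1.** A *stopping PQC* works in rounds. Each round begins with a quantum instrument that has countably many outcomes and does not depend on $x$. The circuit then either halts with an output $Y\in[-1,1]$ or applies one encoding gate. All choices, including $H$, $a$ and $b$, may depend on the record of outcomes so far.

Let $T$ be the number of encoding gates applied. The circuit *represents* $h$ if, for every $x\in X$, it halts almost surely and $\mathbb E_xY=h(x)$. Its *mean input redundancy* is $\bar n(x)=\mathbb E_xT$.

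The circuits of [8] with an observable of norm at most one are a special case. Some bound on $Y$ is needed, since otherwise one could run the circuit with tiny probability and rescale its output.

By random rounding we may assume $Y=\pm1$. We then call the circuit a *coin of mean $h$*. The next two facts are known, and the appendix recalls their proofs.

**Lemma 2.**

(a) *Let $P$ be a real trigonometric polynomial of degree at most $d$ with $|P|\le1$. There is a one-qubit coin of mean $P\circ\eta$ that uses $d$ encoding gates.*

(b) *Let $A>1$ and $|g|\le\frac34$. Independent tosses of a coin of mean $g/A$ yield a coin of mean $g$. At every $x$, the mean redundancy grows by at most a factor depending only on $A$.*

### 2.2. Calculus on stopping PQCs

Let $L\ge1$ and $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,X)<1/L\}$. A circuit is *$L$-tame* if each of its functions $\eta$ extends holomorphically to $\Omega$ with $|\eta'|\le L$. Cauchy's estimate then gives $|\eta''|\le L^2$ on $X$. Linear encoding with $|a|\le L$ is $L$-tame.

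Fix an $L$-tame circuit representing $h$, and purify it by keeping all records and environments. We obtain a fixed unit vector $o_0\oplus\psi_0$, isometries $V_k$, and unitaries $U_k(x)$ that are block diagonal over the records, with
$$o_{k+1}(x)\oplus\psi_{k+1}(x)=V_kU_k(x)\psi_k(x).$$
Here $o_k$ is the part that halts after exactly $k$ gates. With $\Psi=\bigoplus_k o_k$ we have $h=\langle\Psi,M\Psi\rangle$, where $M$ is Hermitian, block diagonal in $k$, and of norm at most one. On $X$ we have $\|U_k'\|\le L$ and $\|U_k''\|\le L^2$.

Put
$$r_k(x)=\|\psi_k(x)\|=\sqrt{\mathbb P_x(T>k)},\qquad m_k(x)=\frac1k\sum_{j<k}r_j(x)\quad(k\ge1).$$
Both sequences are nonincreasing, and $r_k\le m_k$. Hardy's inequality gives
$$\sum_{k\ge1}m_k(x)^2\le4\sum_{k\ge0}r_k(x)^2=4\,\bar n(x).\tag{1}$$
We also write $\Psi_{k,N}=\bigoplus_{k<j\le N}o_j$. On $X$, its squared norm is $\mathbb P_x(k<T\le N)$.

**Lemma 3.** *Let $x,y\in X$, $z\in\Omega$ and $1\le k\le N$. Then:*

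(a) $|r_k(y)-r_k(x)|\le Lk|y-x|\,m_k(x)$;

(b) $m_k(y)\le(1+Lk|y-x|)\,m_k(x)$;

(c) *$\Psi_{k,N}$ is holomorphic on $\Omega$, and $\|\Psi_{k,N}(z)\|\le e^{2LN|z-x|}m_k(x)$.*

*Proof.* Let $\delta=L|z-x|$ and $d_j=\|\psi_j(z)-\psi_j(x)\|$. The operators $U_j$ are holomorphic on $\Omega$, with $\|U_j(z)\|\le e^\delta$ and $\|U_j(z)-U_j(x)\|\le\delta e^\delta$. Therefore
$$d_0=0,\qquad d_{j+1}\le e^\delta\bigl(d_j+\delta r_j(x)\bigr).$$
For $z=y\in X$ the factor $e^\delta$ can be omitted. This gives $d_j\le\delta k\,m_k(x)$ for all $j\le k$, and hence (a) and (b).

In general we obtain $\|\psi_k(z)\|\le(1+k\delta e^{k\delta})m_k(x)\le e^{2k\delta}m_k(x)$. Each of the next $N-k$ rounds multiplies norms by at most $e^\delta$, which proves (c). ∎

The next estimate is quadratic in the amplitudes. This is what allows us to bound a mean running time.

**Lemma 4.** *Let $x\in X$, $t>0$ and $k\ge1$. On $X\cap[x-t,x+t]$, the function $h$ is within*
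$$8\bigl(r_k(x)+Lkt\,m_k(x)\bigr)^2$$
*of an affine function.*

*Proof.* Quantities without an argument are evaluated at $x$. Let $|y-x|\le t$ and $s=Lt\sum_{j<k}r_j$.

Let $W_j(y)$ be the contraction that takes a vector in the place of $\psi_j$ to the direct sum of all later halted parts. Then $W_j(y)=B_j(y)U_j(y)$, where $B_j(y)=(1\oplus W_{j+1}(y))V_j$. Telescoping gives
$$\Delta:=\Psi(y)-\Psi=\sum_{j<k}B_j(y)\bigl(U_j(y)-U_j\bigr)\psi_j+\bigl(W_k(y)-W_k\bigr)\psi_k.\tag{2}$$
In particular, $\|\Delta\|\le s+2r_k$.

Let $\xi=M\Psi$. Its blocks of index greater than $j$ have total norm at most $r_j$. So both $W_j(y)^*\xi$ and $B_j(y)^*\xi$ have norm at most $r_j$. It follows that
$$\|(W_j(y)-W_j)^*\xi\|\le Lt\,r_j+\|(B_j(y)-B_j)^*\xi\|,$$
and the definition of $B_j$ gives
$$\|(B_j(y)-B_j)^*\xi\|\le\|(W_{j+1}(y)-W_{j+1})^*\xi\|.$$
Starting from $\|(W_k(y)-W_k)^*\xi\|\le2r_k$ and going backwards, we get $\|(B_j(y)-B_j)^*\xi\|\le s+2r_k$ for all $j<k$.

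Now pair (2) with $\xi$ and make three changes:

- Replace each $B_j(y)$ by $B_j$. The total error is at most $s(s+2r_k)$.
- Replace each $U_j(y)-U_j$ by $(y-x)U_j'$. The total error is at most $\frac12L^2t^2\sum_{j<k}r_j^2\le\frac12s^2$.
- Drop the last term. The error is at most $2r_k^2$.

What remains is affine in $y$. Since $h(y)=h(x)+2\operatorname{Re}\langle\xi,\Delta\rangle+\langle\Delta,M\Delta\rangle$, the error for $h$ is at most
$$3s^2+4sr_k+4r_k^2+(s+2r_k)^2\le8(s+r_k)^2.\qquad∎$$

## 3. Linear input encoding

In this section $\eta(x)=ax+b$, with no bound on the weights, and all constants are absolute. The weights may depend on the record, so even one gate can produce infinitely many frequencies. The count $3^n$ from [8] survives as a bound on the coefficients.

**Lemma 5.** *The function $x\mapsto\mathbb E_x[Y\mathbf 1_{T\le n}]$ has the form $\sum_\xi\alpha_\xi e^{i\xi x}$, with real frequencies $\xi$ and $\sum_\xi|\alpha_\xi|\le3^n$.*

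*Proof.* Let $\Pi_\pm$ be the spectral projections of $H$. The gate acts on density matrices as $\Lambda_0+e^{i\eta}\Lambda_1+e^{-i\eta}\Lambda_{-1}$, where
$$\Lambda_0\rho=\Pi_+\rho\Pi_++\Pi_-\rho\Pi_-,\qquad\Lambda_{\pm1}\rho=\Pi_\mp\rho\Pi_\pm .$$
On records that have already halted, put $\Lambda_0=\mathrm{id}$ and $\Lambda_{\pm1}=0$.

Fix $w\in\{0,\pm1\}^n$ and replace the $j$-th gate by $\Lambda_{w_j}$. Each record now carries an operator independent of $x$, and contributes a single frequency. Neither the instruments nor the maps $\Lambda_{w_j}$ increase the sum of the trace norms of these operators. So each $w$ contributes coefficients of total modulus at most one. ∎

Let $\omega\colon[0,1]\to[0,\frac12]$ be continuous, nondecreasing and concave, with $\omega(0)=0$. Let $\mathcal H_\omega$ consist of all $h\colon X\to[-\frac12,\frac12]$ with $|h(x)-h(y)|\le\omega(|x-y|)$. Put
$$I_\omega=\int_0^1\omega(t)\,\frac{dt}t\in[0,\infty].$$

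**Theorem 6.** *With linear encoding, every $h\in\mathcal H_\omega$ is represented by a stopping PQC with $\bar n(x)\le C(1+I_\omega)$ for all $x$. Conversely, there is an $h\in\mathcal H_\omega$ such that every stopping PQC with linear encoding that represents it has*
$$\int_0^1\bar n(x)\,dx\ge c\,I_\omega-C.$$

> With linear encoding and free weights, all functions in $\mathcal H_\omega$ have bounded mean redundancy if and only if $\omega$ satisfies Dini's condition.

*Proof. Upper bound.* Let $P$ be a real trigonometric polynomial of degree at most $d$, where $d\ge1$ and $|P|\le1$. Let $N=2^m$ be the least power of two with $N\ge4d^2$. Using $m$ gates with weights $1,2,\dots,2^{m-1}$, prepare the state $N^{-1/2}\sum_{j<N}e^{ijx}|j\rangle$.

The polynomial with coefficients $\hat P(k)/(1-|k|/N)$ differs from $P$ by at most $4d^2/N\le1$. Its $N\times N$ Toeplitz matrix is therefore an observable of norm at most $2$, and its expectation in this state is $P(x)$. So a coin of mean $P/2$ costs $O(1+\log d)$ gates.

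Extend $h$ periodically as $h(\min\{1,\operatorname{dist}(x,2\pi\mathbb Z)\})$, and let $t_l=\max\{t\le1:\omega(t)\le2^{-l}\}$. By Jackson's theorem there are trigonometric polynomials $P_l$ of degree at most $\lceil1/t_l\rceil$ with $P_0=0$ and $|h-P_l|\le C2^{-l}$.

Draw $l\ge1$ with probability $2^{-l}$, and toss a coin of mean $2^l(P_l-P_{l-1})/A$, where $A$ is a large constant. This is a coin of mean $h/A$. Its mean redundancy is at most
$$C\sum_{l\ge1}2^{-l}\Bigl(1+\int_{t_l}^1\frac{dt}t\Bigr)\le C(1+2I_\omega).$$
Lemma 2(b) removes the factor $A$.

*Lower bound.* Put $Q_s=2^{2^s}$ and $c_s=\omega(1/Q_s)-\omega(1/Q_{s+1})$. Splitting the integral at the points $1/Q_s$ gives
$$I_\omega\le1+\sum_{s\ge0}2^s\omega(1/Q_s)\le1+2\sum_{s\ge0}2^sc_s.$$
Let $S=\{s\ge s_0:c_s\ge4^{-s}\}$, where $s_0\ge4$ is a large constant. Then $\sum_{s\in S}2^sc_s\ge I_\omega/2-C$. Define
$$h(x)=\frac16\sum_{s\in S}c_s\cos(Q_sx^2).$$

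We check that $h\in\mathcal H_\omega$. Let $|x-y|=t$. The terms with $Q_s>1/t$ change the sum by at most $2\omega(t)$. If other terms exist, let $s$ be their largest index. Then
$$\sum_{s'<s}c_{s'}Q_{s'}\le\sqrt{Q_s}\le4^{-s}Q_s\le c_sQ_s.$$
So those terms change the sum by at most $4tc_sQ_s$, which is at most $4\omega(t)$ by concavity.

Van der Corput's lemma gives $|\int_0^1e^{i(\lambda x^2+\xi x)}dx|\le C|\lambda|^{-1/2}$, uniformly in $\xi\in\mathbb R$. Hence, for $s\in S$,
$$\int_0^1h(x)e^{-iQ_sx^2}dx=\frac{c_s}{12}+O(Q_s^{-1/2}).$$
On the other hand, $h$ differs from the function in Lemma 5 by at most $\mathbb P_x(T>n)$. So the same integral has modulus at most
$$C3^nQ_s^{-1/2}+\int_0^1\mathbb P_x(T>n)\,dx.$$
For $n\le2^{s-3}$ we have $3^n\le Q_s^{1/4}$. If $s_0$ is large, it follows that $\int_0^1\mathbb P_x(T>n)\,dx\ge c_s/24$. Sum this over $2^{s-4}<n\le2^{s-3}$ and over $s\in S$. ∎

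## 4. Arcsine input encoding

Now let $\eta(x)=\arcsin(ax+b)$. We fix a margin $0<\mu\le1$ and require every gate to be defined on $[-\mu,1+\mu]$. For $a\ne0$ we have
$$\eta'(z)=\pm\bigl((z-x_-)(x_+-z)\bigr)^{-1/2},$$
with real branch points $x_\pm$ at distance at least $\mu$ from $X$. So every arcsine circuit is $(2/\mu)$-tame, however it chooses its weights. We state the lower bounds for all tame circuits.

**Definition 7.** For $x\in X$ and $0<t\le1$, let $\operatorname{osc}_h(x,t)$ be the uniform distance of $h$ from the affine functions on $X\cap[x-t,x+t]$. Put $\beta_h(x,t)=\operatorname{osc}_h(x,t)/t$. For $0\le\gamma\le1$, let
$$\Phi_\gamma(u)=u\log^\gamma(e+|\log u|),\qquad D_h^\gamma(x)=\int_0^1\Phi_\gamma\bigl(\beta_h(x,t)\bigr)\frac{dt}t,$$
with $\Phi_\gamma(0)=0$. We call $D_h(x)=D_h^0(x)$ the *roughness* of $h$ at $x$.

The function $\Phi_\gamma$ is increasing and satisfies $\Phi_\gamma(uv)\le\Phi_\gamma(u)\Phi_\gamma(v)$.

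**Examples.** Write $d=|x-\frac12|$.

- If $h'$ is Hölder continuous, then $D_h$ and $D^1_h$ are bounded.
- For $h(x)=|x-\frac12|$, both $D_h(x)$ and $D^1_h(x)$ have order $\log(1/d)$ as $d\to0$.
- For $h(x)=\frac12|x-\frac12|^\alpha$ with $0<\alpha<1$, the roughness has order $d^{\alpha-1}$.

**Theorem 8.** *If an $L$-tame stopping PQC represents $h$, then for every $x\in X$,*
$$\bar n(x)\ge\frac{D_h(x)}{129\,L}.$$

*Proof.* For $\frac1{L(k+1)}<t\le\frac1{Lk}$, Lemma 4 gives $\operatorname{osc}_h(x,t)\le32\,m_k(x)^2$. The integral of $t^{-2}$ over this range is $L$. For $t>1/L$, we use that $h$ is within $r_0^2$ of the constant $\langle o_0,Mo_0\rangle$. By (1),
$$D_h(x)\le32L\sum_{k\ge1}m_k(x)^2+Lr_0^2\le129\,L\,\bar n(x).\qquad∎$$

For the converse, a single gate suffices. Fix $\eta\in C^2(X)$ with $|\eta|\le\pi/2$ and $\eta'$ nowhere zero, for instance $\eta(x)=\arcsin(x/2)$. In the rest of this section, constants depend only on $\eta$.

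A *scale function* is a $1$-Lipschitz function $\tau\colon X\to(0,1]$. We call $F\in C^2(X)$ *$\tau$-smooth* if $|F^{(\nu)}|\le\tau^{-\nu}$ for $\nu=0,1,2$.

We first show that a $\tau$-smooth function costs about $1/\tau(x)$ gates. As in variable-time quantum algorithms [1], the circuit tries geometrically increasing budgets. It then corrects exactly for the errors of this search.

**Lemma 9.** *Let $\tau$ be a scale function, let $F$ be real and $\tau$-smooth, and let $Z\subset\mathbb R$ have one or two elements. There is a one-qubit coin of mean $F/C$ with*
$$\bar n(x)\le\frac C{\tau(x)}\,\log\Bigl(e+\operatorname{dist}\bigl(\log_2\tfrac1{\tau(x)},Z\bigr)\Bigr)\qquad\text{for all }x\in X.$$

*Proof. Step 1: constant scale.* Let $N\ge1$, and suppose $|G^{(\nu)}|\le N^\nu$ for $\nu\le2$. Extend $G\circ\eta^{-1}$ beyond each endpoint by its quadratic Taylor polynomial, cut off smoothly at distance $1/N$. This gives a $2\pi$-periodic function with the same bounds, up to a constant.

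By Jackson's theorem it equals $\sum_{k\ge0}P_k$, with $\deg P_k\le2^k\lceil N\rceil$ and $|P_k|\le C4^{-k}$. Draw $k$ with probability $\frac34\cdot4^{-k}$ and use Lemma 2(a). We obtain a coin of mean $G/C$ with $\bar n\le CN$.

*Step 2: finding the scale.* For $j\ge0$, put
$$\lambda_j=\log(e+\operatorname{dist}(j,Z)),\qquad N_j=2^j\lambda_j,\qquad\delta_j=c\,(1+\operatorname{dist}(j,Z))^{-2}.$$
Here $c$ is small enough that $\sum_j\delta_j\le\frac14$ for every $Z$. Since $\lambda_j\ge1$ and $|\lambda_{j+1}-\lambda_j|\le1/e$, we have $1.4\le N_{j+1}/N_j\le2.8$.

The function $\max\{-1,\min\{1,2^j\tau-3\}\}$ is $2^j$-Lipschitz. By Jackson's theorem and Lemma 2(a), there is a coin with $C2^j$ gates whose mean is at most $-\frac12$ where $2^j\tau\le2$, and at least $\frac12$ where $2^j\tau\ge4$.

*Test $j$* tosses this coin $\lceil C\lambda_j\rceil$ times and accepts if the majority is positive. In each of the two regions it errs with probability at most $\delta_j$. Run tests $0,1,2,\dots$ until one accepts, and let $q_j(x)$ be the probability that it is test $j$.

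Tests $0,\dots,j$ use at most $CN_j$ gates. So $q_j$ is a trigonometric polynomial in $\eta$ of degree at most $CN_j$, with values in $[0,1]$ for every angle. Bernstein's inequality gives $|q_j^{(\nu)}|\le CN_j^\nu$ for $\nu\le2$.

Define $J=J(x)$ by $4\le2^J\tau(x)<8$. Then
$$q_{J-1}(x)+q_J(x)\ge\tfrac34,\qquad q_j(x)\le4^{J-j}\quad(j\ge J).\tag{3}$$
Since every test from $J$ on accepts with probability at least $\frac34$, the search ends almost surely.

*Step 3: exact correction.* Since $\tau$ is $1$-Lipschitz, there are smooth functions $\chi_j\colon X\to[0,1]$ with the following properties: $\chi_j=1$ where $2\le2^j\tau\le8$, the support of $\chi_j$ lies where $1\le2^j\tau\le9$, and $|\chi_j^{(\nu)}|\le C2^{j\nu}$ for $\nu\le2$. The indices $j$ whose supports contain a given point lie among four consecutive integers.

By (3), $Q=\sum_j\chi_jq_j\ge\frac34$. Therefore $G_j=F\chi_j/Q$ satisfies $|G_j^{(\nu)}|\le CN_j^\nu$ for $\nu\le2$.

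When test $j$ accepts, toss the coin of mean $G_j/C$ from Step 1, with the same $C$ for all $j$. The overall mean is $\sum_jq_jG_j/C=F/C$. By (3), the mean redundancy is at most $C\sum_jq_j(x)N_j\le CN_{J(x)}$. ∎

Next we split a continuous $h\colon X\to[-\frac12,\frac12]$ into such pieces. For $l\ge0$, put
$$\tau_l(x)=\max\{t\in(0,1]:\operatorname{osc}_h(x,t)\le2^{-l}\},\qquad\kappa_l(x)=\frac{2^{-l}}{\tau_l(x)}.$$
Each $\tau_l$ is a scale function, because $\operatorname{osc}_h(y,t-|x-y|)\le\operatorname{osc}_h(x,t)$. Also $\tau_l\le\tau_{l-1}$.

**Lemma 10.**

(a) *There are $h_l\in C^2(X)$ with $h_0=h_1=0$ and $|h-h_l|\le2^{-l}$, such that $h_l/C$ and $2^l(h_l-h_{l-1})/C$ are $\tau_l$-smooth for all $l\ge1$.*

(b) *For $0\le\gamma\le1$ and $x\in X$, we have $\sum_{l\ge1}\Phi_\gamma(\kappa_l(x))\le C(1+D_h^\gamma(x))$.*

*Proof.* (a) Fix $l\ge2$. Put $y_0=0$, $w_j=\tau_l(y_j)/3$ and $y_{j+1}=y_j+w_j$, for as long as the points stay in $X$. There are finitely many points, since $\min\tau_l>0$.

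Let $A_j$ be an affine function within $2^{-l}$ of $h$ on the $\tau_l(y_j)$-neighborhood of $y_j$. On $[y_j,y_{j+1}]$ we have $2w_j\le\tau_l\le4w_j$. So both $A_j$ and $A_{j+1}$ are within $2^{-l}$ of $h$ on this interval. There we set
$$h_l(x)=A_j(x)+\sigma\Bigl(\frac{x-y_j}{w_j}\Bigr)\bigl(A_{j+1}(x)-A_j(x)\bigr),$$
where $\sigma\colon[0,1]\to[0,1]$ is a fixed smooth function that equals $0$ near $0$ and $1$ near $1$. After the last point $y_j$, set $h_l=A_j$.

Then $|h-h_l|\le2^{-l}$. The slope of $A_{j+1}-A_j$ has modulus at most $2^{2-l}/w_j$, so $|h_l''|\le C2^{-l}\tau_l^{-2}$. This gives the required bounds of orders zero and two. The bounds of order one follow from Taylor's formula on an interval of length $\tau_l(x)/2$ with endpoint $x$.

(b) The indices with $\tau_l(x)\ge\frac12$ contribute $O(1)$. Fix $k\ge1$, and consider the indices with $2^{-k-1}\le\tau_l(x)<2^{-k}$. For each $t\in[2^{-k},2^{1-k}]$ we have $\operatorname{osc}_h(x,t)>2^{-l}$, and hence
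$$\kappa_l(x)\le2^{k+1-l}\le4\beta_h(x,t).$$
The middle terms are distinct powers of two. So these indices contribute at most
$$\sum_{j\ge0}\Phi_\gamma\bigl(2^{2-j}\beta_h(x,t)\bigr)\le C\,\Phi_\gamma(\beta_h(x,t)).$$
Integrate against $dt/t$ over $[2^{-k},2^{1-k}]$, and sum over $k$. ∎

**Theorem 11.** *Let $h\colon X\to[-\frac12,\frac12]$ be continuous, and let $x_0\in X$. There is a one-qubit stopping PQC, using only the gate given by $\eta$, that represents $h$ on $X$ and satisfies*
$$\bar n(x_0)\le C\bigl(1+D_h(x_0)\bigr),\qquad\bar n(x)\le C\bigl(1+D^1_h(x)\bigr)\quad\text{for all }x\in X.$$

> With arcsine encoding, the least mean redundancy at $x_0$ of an exact representation of $h$ equals the roughness of $h$ at $x_0$, up to additive and multiplicative constants.

*Proof.* Draw $l\ge1$ with probability $2^{-l}$. Apply Lemma 9 to $2^l(h_l-h_{l-1})/C$, with $\tau=\tau_l$ and
$$Z=\{\,l,\ \log_2(1/\tau_l(x_0))\,\}.$$
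This gives a coin of mean $h/A$ for a constant $A>1$.

By the first element of $Z$, level $l$ contributes at most $C\Phi_1(\kappa_l(x))$ to the mean redundancy at any $x$. By the second, it contributes at most $C\kappa_l(x_0)$ at $x_0$. Sum over $l$ using Lemma 10(b), and apply Lemma 2(b). ∎

For approximate representation, put
$$D_{h,\varepsilon}(x)=\int_0^1(\operatorname{osc}_h(x,t)-\varepsilon)_+\,\frac{dt}{t^2}.$$

**Corollary 12.** *Let $h$ be as in Theorem 11, and let $0<\varepsilon\le\frac14$. An $L$-tame circuit representing a function uniformly within $\varepsilon$ of $h$ has $\bar n(x)\ge D_{h,\varepsilon}(x)/(129L)$ for all $x$. For each $x_0$, a one-qubit circuit achieves this accuracy with $\bar n(x_0)\le C(1+D_{h,\varepsilon/4}(x_0))$.*

*Proof.* A perturbation of size $\varepsilon$ changes $\operatorname{osc}$ by at most $\varepsilon$, so the first claim follows from Theorem 8.

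For the second, choose $k$ with $\varepsilon/2<2^{-k}\le\varepsilon$. In the proof of Theorem 11, toss a fair coin whenever $l>k$. The resulting circuit represents $h_k$. Its cost at $x_0$ is at most a constant times
$$\sum_{l=1}^k\kappa_l(x_0)\le1+\int_0^12\operatorname{osc}_h(x_0,t)\,\mathbf 1_{\operatorname{osc}_h(x_0,t)>\varepsilon/2}\,\frac{dt}{t^2}\le1+4D_{h,\varepsilon/4}(x_0).\qquad∎$$

## 5. The iterated logarithm

The factor $\lambda_j$ in Lemma 9 prevents false stops from accumulating over many scales. We show that every tame circuit has to pay for this. A circuit that stops early in a gap of a Cantor set must, by analyticity, sometimes stop early on the set itself.

We use one fact from potential theory. The middle-thirds Cantor set $\mathcal C\subset[0,1]$ is not polar. By the two-constants theorem [21, §§4.3 and 5.3], there is therefore an absolute $\vartheta>0$ such that
$$\|F(\tfrac12)\|\le\bigl(\max_{\mathcal C}\|F\|\bigr)^{\vartheta}\bigl(\max_{|z-1/2|\le2}\|F(z)\|\bigr)^{1-\vartheta}\tag{4}$$
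for every Hilbert-space-valued $F$ that is holomorphic near the disc $|z-\frac12|\le2$.

Fix a smooth bump $\phi\colon\mathbb R\to[0,2]$, supported in $[0,1]$, with $\phi(\frac12)=2$ and $|\phi'|\le9$. Let $I\subset X$ be a closed interval and $R$ a positive integer. The middle-thirds construction on $I$ produces *cells* of length $3^{-j}|I|$ in generation $j$, and a Cantor set $\mathcal C_I$.

Put $\alpha=9^{-R}|I|$. The *comb* $g_{I,R}$ carries a horizontally rescaled copy of $\alpha\phi$ on each cell of generation $R$, and is zero elsewhere. A cell $J$ of generation less than $R$ has a midpoint $x_J$ and a *price*
$$p_J=\alpha/|J|\in[9^{-R},3^{-R}].$$

**Lemma 13.** *For each $L$ there are $c_0>0$ and $R_0$ with the following property. Let $R\ge R_0$ and $|I|\le1/(4L)$. Suppose an $L$-tame circuit represents a function $f$ that is within $\alpha/2$ of $g_{I,R}$ on the cells of generation $R$. Then there are a cell $J$ of generation less than $R$ and an integer $k$ with*
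$$\frac2{|I|}\le k\le\frac{3^R}{|I|},\qquad k\,m_k(x_J)^2\ge c_0\,p_J\log R.$$

*Proof.* Call an integer *admissible* if it lies in the stated range. Put $K^2=c_0\log R$ and $A=3LK$. We choose $c_0\le1$ at the end, and take $R_0$ large enough that $K\ge1$. The constants below depend only on $L$.

Suppose that the conclusion fails. Then for all cells $J$ of generation less than $R$ and all admissible $k$,
$$m_k(x_J)\le K\sqrt{\alpha/(k|J|)}.\tag{5}$$

*Step 1: bounds on the Cantor set.* Let $y\in\mathcal C_I$, and let $k$ be admissible. Some cell $J\ni y$ of generation less than $R$ has $1\le k|J|\le3$. By (5) and Lemma 3(b),
$$r_k(y)\le m_k(y)\le A\sqrt\alpha.\tag{6}$$
Put $t=3^{-R}|I|$. The $t$-neighborhood of $y$ contains a whole bump, so $\operatorname{osc}_f(y,t)\ge\alpha/2$. Lemma 4 and (6) give
$$r_k(y)\ge\bigl(\tfrac14-LAkt\bigr)\sqrt\alpha.\tag{7}$$

*Step 2: stopping in a gap.* For a cell $J$, put
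$$k_J=\Bigl\lfloor\frac1{16LA|J|}\Bigr\rfloor,\qquad N_J=\Bigl\lceil\frac{256K^2}{|J|}\Bigr\rceil,\qquad F_J=\frac{\Psi_{k_J,N_J}}{\sqrt\alpha}.$$
Suppose that the generation of $J$ lies in $[R/3,2R/3]$. For large $R$, both integers are admissible.

Apply (6) and (7) at an endpoint of $J$, and then Lemma 3(a). This yields $r_{k_J}(x_J)\ge\sqrt\alpha/8$. By (5), $r_{N_J}(x_J)\le\sqrt\alpha/16$. Hence $\|F_J(x_J)\|\ge\frac1{16}$.

*Step 3: stopping on a smaller cell.* The disc $|z-x_J|\le2|J|$ lies in $\Omega$. Lemma 3(c) and (6), used at an endpoint of $J$, give $\|F_J\|\le e^{CK^2}$ on this disc. By (4), some $y\in\mathcal C_I\cap J$ has $\|F_J(y)\|\ge2e^{-C_1K^2}$.

Cauchy's estimate gives $\|F_J'\|\le e^{CK^2}/|J|$ on $J$. Let $J'$ be the cell containing $y$ that lies $d=\lceil C_2K^2\rceil$ generations below $J$. If $C_2$ is large enough, then $k_{J'}\ge N_J$, and
$$\mathbb P_x(k_J<T\le N_J)\ge\alpha\,e^{-2C_1K^2}\qquad\text{for all }x\in J'.\tag{8}$$

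*Step 4: accumulation.* Start with a cell of generation $\lceil R/3\rceil$, and repeat the passage from $J$ to $J'$ while the generation of $J$ is at most $2R/3$. For large $R$, there are at least $R/(4d)$ passages.

At a point of $\mathcal C_I$ in the last cell, all the inequalities (8) hold. Their events are disjoint, and by (6) their union has probability at most $A^2\alpha$. Therefore
$$R\le4dA^2e^{2C_1K^2}\le e^{C_3K^2}=R^{C_3c_0}.$$
This is impossible for $c_0<1/C_3$. ∎

**Theorem 14.** *There is an $h\in C^1(X)$ with $|h|\le\frac12$ that has the following properties.*

(a) *$\sup_xD_h^\gamma(x)<\infty$ for every $0\le\gamma<1$.*

(b) *Every tame stopping PQC representing $h$ has $\bar n(x)=\infty$ for some $x$.*

(c) *Fix $L$. The infimum of $\sup_x\bar n(x)$, over $L$-tame circuits representing a function uniformly within $\varepsilon$ of $h$, tends to infinity as $\varepsilon\to0$.*

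*Proof. Construction.* We build a rooted tree. Each node $v$ has a budget $\rho_v\in(0,1]$, a depth $R_v=\lceil e^{1/\rho_v}\rceil$, and concentric closed intervals $I_v\subset B_v$. The root has budget $1$ and $B_v=X$.

The node $v$ has one child $w$ for each cell $J$ of $I_v$ of generation less than $R_v$. We set $\rho_w=\rho_v-p_J$, noting that $p_J\le3^{-R_v}\le\rho_v/2$. The interval $B_w$ has center $x_J$ and length $|J|/9$.

Prices do not depend on $|I_v|$, so the tree and its budgets are determined in advance. For each $\rho>0$, only finitely many nodes have budget at least $\rho$. Indeed, every node has finitely many children, and a step from a node of budget at least $\rho$ costs at least $9^{-\lceil e^{1/\rho}\rceil}$.

Number the nodes by $\#v=1,2,\dots$, with parents before children. In this order, choose the intervals so that
$$|I_v|\le2^{-\#v-1}|B_v|,\qquad|I_w|\le3^{-R_v}|I_v|\quad\text{for each child $w$ of $v$}.\tag{9}$$
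Let $g_v=g_{I_v,R_v}$ and $h=\sum_vg_v$. The supports of the $g_v$ are disjoint, and $|g_v|,|g_v'|\le9\cdot3^{-R_v}\le\frac13$. Since $R_v\to\infty$ along the numbering, the series converges in $C^1$.

*Proof of (a).* The numbers $\beta_h$ and $\beta_{g_v}$ are at most one, and $\beta_h\le\sum_v\beta_{g_v}$. On $(0,1]$, the function $\Phi_\gamma$ increases and $\Phi_\gamma(u)/u$ does not. It follows that $D^\gamma_h\le\sum_vD^\gamma_{g_v}$.

For a comb $g$ with bumps of width $t_0$, we have $\beta_g(x,t)\le C\min\{t/t_0,\,t_0/t\}$. So $D^\gamma_g\le C$ everywhere. If $x$ has distance at least $d$ from the support of $g$, then also
$$D_g^\gamma(x)\le\int_d^\infty\Phi_\gamma(\alpha/t)\,\frac{dt}t\le C\,\Phi_\gamma(\alpha/d).\tag{10}$$

Fix $x$. By (9) and (10), the nodes with $x\notin B_v$ contribute at most $C\sum_v\Phi_\gamma(2^{-\#v})\le C$.

The other nodes form a path from the root. Its last node, if there is one, contributes at most $C$. Suppose the path passes from $v$ to the child $w$ belonging to the cell $J$. Then $x$ has distance at least $|J|/9$ from the support of $g_v$. By (10) and $p_J\ge9^{-R_v}$, the node $v$ contributes at most
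$$C\,\Phi_\gamma(p_J)\le C\,p_J\,\rho_v^{-\gamma}\le C\int_{\rho_w}^{\rho_v}\rho^{-\gamma}d\rho.$$
Altogether, $D^\gamma_h(x)\le C/(1-\gamma)$.

*Proof of (b) and (c).* Given $L$, fix a node $v_0$ so deep that it and all its descendants satisfy $R_v\ge R_0$ and $|I_v|\le1/(4L)$. Consider an $L$-tame circuit representing $h$. On the cells of $I_v$ of generation $R_v$ we have $h=g_v$, so Lemma 13 applies at each of these nodes.

At $v_s$, the lemma supplies a cell $J_s$ and an integer $k_s$. Let $v_{s+1}$ be the child belonging to $J_s$. By (9), the ranges $(k_s/2,k_s]$ are disjoint.

Let $x\in I_{v_N}$. For $s<N$, (9) also gives $k_s|x-x_{J_s}|\le1$. So $m_{k_s}(x)\ge m_{k_s}(x_{J_s})/(1+L)$ by Lemma 3(b). Using (1) and the monotonicity of $m_k$, we obtain
$$8\,\bar n(x)\ge\sum_{s<N}k_s\,m_{k_s}(x)^2\ge c\sum_{s<N}\frac{\rho_{v_s}-\rho_{v_{s+1}}}{\rho_{v_s}}\ge\frac c2\log\frac{\rho_{v_0}}{\rho_{v_N}}.\tag{11}$$
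The last step uses $-\log(1-u)\le2u$ for $0\le u\le\frac12$. Since $\rho_{v_N}\to0$, the common point of the intervals $I_{v_N}$ proves (b).

For (c), fix $0<\rho<\rho_{v_0}$. If $\varepsilon$ is small enough, it is below the tolerance $\alpha/2$ of Lemma 13 at each of the finitely many nodes with budget at least $\rho$. We can then follow the path until the budget drops below $\rho$. Inequality (11) gives $\sup_x\bar n(x)\ge c\log(\rho_{v_0}/\rho)$, and $\rho$ was arbitrary. ∎

Finally, we allow the part of the state that skips a gate to interfere later with the part that does not. Consider circuits of fixed length with controlled gates $U(x)\oplus1$. Following Belovs and Yolcu [3], the *Las Vegas cost* at $x$ is the sum, over these gates, of the squared norm of the component on which $U(x)$ acts.

For a purified stopping PQC, the corresponding sum is $\sum_kr_k^2=\bar n$. Theorems 8 and 14 used only $\|H\|\le\frac12$, so they remain true for stopping PQCs with controlled gates, each counted in full.

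**Theorem 15.** *Let $\eta$ and $h$ be as in Theorem 11, and let $\varepsilon>0$. There is a circuit with controlled gates and an observable of norm one whose expectation is uniformly within $\varepsilon$ of $h$, and whose Las Vegas cost is at most $C(1+D_h(x))$ at every $x$. The constant depends only on $\eta$.*

> For the function of Theorem 14, the cost stays bounded as the error tends to zero if the decision to encode is kept in superposition. It diverges if that decision is measured.

*Proof.* Put $s_x=\tan(\eta(x)/4)$ and $\zeta_x=e^{i\eta(x)/2}=(1+is_x)/(1-is_x)$. Inner products are linear in the second argument.

*Step 1: factorizing differences.* Let $F$ be complex-valued and $\tau$-smooth. We claim that there are vectors $u_x,v_x$ with
$$F(x)-F(y)=(s_x-s_y)\langle u_x,v_y\rangle,\qquad\|u_x\|^2,\|v_x\|^2\le C/\tau(x).\tag{12}$$

Use $s$ as the coordinate. Beyond each endpoint, extend $\tau$ as a constant, and extend $F$ by its quadratic Taylor polynomial, cut off smoothly at distance $\tau$. Then $\tau$ is $C$-Lipschitz, and $|F^{(\nu)}|\le C\tau^{-\nu}$ on $\mathbb R$ for $\nu\le2$.

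Let $\chi$ be a smooth function supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Put
$$\tilde F(s+it)=\bigl(F(s)+itF'(s)\bigr)\,\chi\bigl(t/\tau(s)\bigr).$$
This function is Lipschitz and compactly supported. It vanishes for $|t|>\tau(s)$, and $|\bar\partial\tilde F|\le C|t|/\tau(s)^2$ almost everywhere. Let $\Gamma$ be the measure on $\mathbb C$ with density $\pi^{-1}\bar\partial\tilde F$. The Cauchy–Pompeiu formula gives
$$F(s)-F(s')=-(s-s')\int\frac{d\Gamma(z)}{(s-z)(s'-z)}.$$
The integral is an inner product in $L^2(|\Gamma|)$. So it suffices to show that $\int|s-z|^{-2}\,d|\Gamma|(z)\le C/\tau(s)$.

For small $c$, the region $|\operatorname{Re}z-s|\le c\tau(s)$ contributes at most $C\tau(s)^{-2}$ times the integral of $|z-s|^{-1}$ over a disc of radius $C\tau(s)$. In the remaining region, the density of $|\Gamma|$ has bounded integral on each vertical line, and $|z-s|\ge|\operatorname{Re}z-s|>c\tau(s)$. Both contributions are at most $C/\tau(s)$, which proves (12).

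*Step 2: a Gram identity.* Let $\Theta(u)=e^{i\arcsin u}$, which is smooth on $[-\frac34,\frac34]$. We have
$$\Theta(h_l)-\Theta(h_{l-1})=(h_l-h_{l-1})\int_0^1\Theta'\bigl(h_{l-1}+\lambda(h_l-h_{l-1})\bigr)d\lambda .$$
By Lemma 10(a), this is $C2^{-l}$ times a $\tau_l$-smooth function.

Choose $k$ with $2^{-k}\le\varepsilon/2$, and put $\theta_x=\Theta(h_k(x))$. Take the direct sum of the factorizations (12) for $1\le l\le k$, scaling both vectors of level $l$ by $(C2^{-l})^{1/2}$. This factorizes $\theta_x-\theta_y$. We also have
$$1-\bar\theta_x\theta_y=\bar\theta_x(\theta_x-\theta_y),\qquad1-\bar\zeta_x\zeta_y=\frac{2i(s_x-s_y)}{(1+is_x)(1-is_y)}.$$
Absorbing the bounded scalar factors into the vectors, we get
$$1-\bar\theta_x\theta_y=(1-\bar\zeta_x\zeta_y)\langle u_x,v_y\rangle,\qquad\|u_x\|^2,\|v_x\|^2\le C\sum_{l=1}^k\kappa_l(x).$$
Exchanging $x$ and $y$ and conjugating gives the same identity with $\langle v_x,u_y\rangle$.

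On the eigenspaces of $H$, the encoding gate is $U(x)=\zeta_x\oplus\bar\zeta_x$. For $w_x=\frac12(u_x+v_x)\oplus\frac12\zeta_x(u_x-v_x)$, the two identities give
$$1+\langle U(x)w_x,U(y)w_y\rangle=\bar\theta_x\theta_y+\langle w_x,w_y\rangle.$$
Hence, after enlarging the space, there is a unitary $S$ independent of $x$ with
$$S\bigl(1\oplus U(x)w_x\bigr)=\theta_x\oplus w_x.$$

*Step 3: the algorithm of* [3]. Let $e_N=N^{-1/2}(1,\dots,1)\in\mathbb C^N$. In round $j=1,\dots,N$, apply $U(x)$ to the work space. Then apply $S$ to the $j$-th coordinate together with the work space.

Started in $e_N\oplus N^{-1/2}w_x$, this circuit restores the second summand after each round and ends in $\theta_xe_N\oplus N^{-1/2}w_x$. We start it in $e_N\oplus0$ instead. By unitarity, the state is always within $N^{-1/2}\|w_x\|$ of the one just described.

Thus each gate acts on a component of norm at most $2N^{-1/2}\|w_x\|$. The Las Vegas cost is at most $4\|w_x\|^2$, which is at most $C(1+D_h(x))$ by Lemma 10(b).

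A Hadamard test returns $\operatorname{Im}\theta_x=h_k(x)$ with error at most $N^{-1/2}\|w_x\|$. For fixed $k$, the norms $\|w_x\|$ are bounded on $X$, so a large $N$ gives the required accuracy. All states of the circuit are Laurent polynomials in $\zeta_x$ of bounded degree, so a finite-dimensional work space suffices. ∎

## 6. Conclusions and outlook

When a circuit may decide how many copies of its input to use, the algebraic obstructions of [8] give way to conditions of smoothness. Under arcsine encoding, the cost at a point is the roughness of the target there. More qubits and trainable weights improve that cost only by constants. Under linear encoding, unbounded weights make a large difference: Dini continuity is already enough for bounded mean redundancy.

We have counted only encoding gates and have assumed noiseless operations. We have also kept the target away from $\pm1$, and the input away from the branch points of the arcsine. Removing any of these restrictions is open.

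For tame encodings, bounded $D_h$ is necessary for bounded mean redundancy, and bounded $D^1_h$ is sufficient. Theorem 14 shows that the exponent $1$ cannot be lowered. We do not have a single condition that is both necessary and sufficient for this uniform bound. The proof suggests that such a condition must involve the capacity of the sets on which $h$ is rough.

## Appendix A. Proof of Lemma 2

(a) This is the standard argument of quantum signal processing [10, 14, 26]. By the Fejér–Riesz theorem, there are polynomials $A_\pm$ of degree at most $d$ with $|A_\pm(e^{i\eta})|^2=(1\pm P(\eta))/2$. The vector
$$v(z)=(A_+(z),A_-(z))=\sum_{j=0}^dv_jz^j$$
has norm one on the unit circle. If $d\ge1$, the coefficient of $z^d$ in $\|v(z)\|^2$ vanishes, so $v_0\perp v_d$.

Hence $v(z)=V\operatorname{diag}(1,z)\,w(z)$, where $V$ is a constant unitary and $w$ has degree at most $d-1$ and norm one on the circle. Up to a global phase, $\operatorname{diag}(1,e^{i\eta})$ is an encoding gate. By induction, $d$ gates prepare $v(e^{i\eta})$. Measuring $\sigma_Z$ gives the required coin.

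(b) We use Huber's theorem [12, Theorem 1]; see [13] for a simpler algorithm. It states that for known $B>1$ and $\delta>0$, a coin with unknown heads probability $p\le(1-\delta)/B$ can be turned into one with heads probability $Bp$, using at most $9.5B/\delta$ tosses on average.

Our coin has $p=(1+g/A)/2$. Multiplying by $B=2A/(A+1)$ gives heads probability
$$\frac{A+g}{A+1}\le1-\frac1{4(A+1)}.$$
Exchange heads and tails, and multiply by $B=(A+1)/2$. This gives $(1-g)/2\le\frac78$. A final exchange gives a coin of mean $g$.

By Wald's identity, the mean redundancy at $x$ is multiplied by the mean number of tosses, which is bounded in terms of $A$. ∎
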